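\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}_d^{*}}

\title{Vanilla Feedforward Networks Approximate Flow Maps:\\
A Short Proof by Translating Half-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Li, Ji and Cai proved that leaky-ReLU networks of width $d$, with one fixed slope and no skip connections, approximate the flow map of any bounded Lipschitz field on $\R^d$ uniformly on compact sets. We give a short proof of this theorem. A bias placed between the inverse activation and the activation produces a two-layer network that translates one half-space and, apart from a thin slab, fixes the other. Composing such blocks gives an Euler step for any continuous field, with an error that is bounded by counting half-spaces. The proof needs no approximation theory for networks of width one, no auxiliary neural ODE and no Taylor expansion. It treats all dimensions and all slopes at once, and requires only measurability in time.
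\end{abstract}

\section{Introduction}

Reading depth as time is a common way to study deep neural networks. A block of a residual network \cite{He} has the form
\begin{equation}\label{eq:euler}
x\mapsto x+h\,u(x),
\end{equation}
which is a forward Euler step of size $h$ for the field $u$ \cite{E}. A vanilla feedforward layer has no such form. Without a skip connection or a spare neuron it cannot keep a copy of $x$, and its activation cannot be turned down as $h\to0$. Duan, Li, Ji and Cai \cite{DLJC} showed that leaky-ReLU networks of width $d$ nevertheless approximate flow maps in $\R^d$. They reach \eqref{eq:euler} through several nested approximations, which suggests a question:
\begin{quotation}
\emph{Does a vanilla network of width $d$ contain an exact residual block from which Euler steps can be assembled directly?}
\end{quotation}

\textbf{Contribution.} We show that two layers suffice for such a block. Up to affine maps it is $z\mapsto\sigma(\sigma^{-1}(z)+ce_1)$, where $\sigma$ is the leaky-ReLU and the bias $c$ serves as the step size. This gives a proof of the main theorem of \cite{DLJC}, at full strength, from two short lemmas and one induction. The only outside results we use are the Stone--Weierstrass and Arzel\`a--Ascoli theorems and the well-posedness of Lipschitz ODEs.

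\textbf{Related works.} The proof in \cite{DLJC} first shows that networks of width one approximate all continuous monotone functions. It then replaces the system by a tanh neural ODE, discretizes that ODE by splitting, and factors each split step into seven maps, three of which are approximated by the one-dimensional result. The theorem has been applied to minimum width problems \cite{Cai,LDJC}.

Two later arguments come closest to alternative proofs. Duan and Cai \cite{DC} follow the same plan with a leaky-ReLU neural ODE, and factor each split step exactly into six maps whose slopes depend on the step. Hwang \cite{Hwang} approximates diffeomorphisms through the reduction of Teshima et al.\ \cite{Teshima} to single-coordinate maps, which he builds from affine coupling flows. Both let the slope vary between layers, so a further one-dimensional approximation is needed to obtain a fixed slope. Rochau, Chan and Gottschalk \cite{RCG} reprove the $L^p$ consequence in \cite{Cai} by a coding scheme, which does not give uniform approximation. Chen, He and Tai \cite{CHT} derive plain networks from flows in a latent space, with a slope that depends on the time step. Cai and Tai \cite{CT} characterize the fixed nonlinearities that are universal in continuous time.

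Several of our ingredients are borrowed. The formula for $\sigma^{-1}$ comes from \cite[Proposition~1]{DLJC}. A linear shear between an activation and its inverse occurs in \cite[Theorem~2]{DLJC} and \cite[Lemma~3]{DC}. Viewing a one-neuron residual map as a map of one variable is familiar from planar flows \cite{RM}. Ruiz-Balet and Zuazua \cite{RZ} use translations of half-spaces, generated by ReLU flows, to control transport equations. Stone--Weierstrass followed by a staircase is the method of Hornik, Stinchcombe and White \cite{HSW} for shallow networks; for the version with exponentials, see \cite{DS}. The final error recursion is the usual one for one-step methods \cite{HNW}. What we add is the exact block of fixed slope, and the observation that it allows the staircase to be laid out along the depth of a network of width $d$.

\textbf{Outline.} Section~\ref{sec:main} gives the setting, the theorem and the plan. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:discussion} compares it with the earlier arguments, and Section~\ref{sec:conclusion} concludes.

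\section{Notations and main results}\label{sec:main}

\subsection{Neural networks}

Fix $d\ge1$ and a slope $\alpha\in(0,1)\cup(1,\infty)$. We write $\|\cdot\|$ for the Euclidean norm and $e_1$ for the first coordinate vector. The leaky-ReLU is
\[
\sigma(s)=\begin{cases}s,&s>0,\\ \alpha s,&s\le0,\end{cases}
\]
and it acts on vectors coordinatewise. A network of width $d$ and depth $L$ is a map
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\qquad A_l:\R^d\to\R^d\ \text{affine}.
\]
Let $\Net$ be the set of these networks, of any depth, in which every $A_l$ is invertible. Its members are homeomorphisms of $\R^d$. It is closed under composition, since adjacent affine maps merge.

\subsection{Dynamical systems}

Let $\tau>0$ and consider
\begin{equation}\label{eq:ode}
\dot x(t)=v(x(t),t),\qquad x(t)\in\R^d,\quad 0<t<\tau.
\end{equation}

\begin{assumption}\label{as}
The field $v$ is measurable in $t$, and there are constants $M,\Lambda$ with $\|v(x,t)\|\le M$ and $\|v(x,t)-v(y,t)\|\le\Lambda\|x-y\|$ for all $x,y,t$.
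\end{assumption}

This includes the fields of \cite{DLJC}, which are also required to be piecewise smooth in $t$. Under Assumption~\ref{as}, the integral form of \eqref{eq:ode} has unique solutions. For $0\le s\le t\le\tau$, the map $\phi^{s,t}:x(s)\mapsto x(t)$ satisfies
\begin{equation}\label{eq:flow}
\phi^{s,t}(x)=x+\int_s^t v(\phi^{s,r}(x),r)\,dr,
\end{equation}
and it is $e^{\Lambda(t-s)}$-Lipschitz by Gr\"onwall's inequality. The flow map is $\phi^t=\phi^{0,t}$.

\subsection{Approximation of flow maps}

The following is \cite[Theorem~1]{DLJC}, under the weaker hypothesis above.

\begin{theorem}\label{th:main}
Suppose that $v$ satisfies Assumption~\ref{as}. For every compact $\Omega\subset\R^d$ and every $\varepsilon>0$ there is a network $f\in\Net$ with
\[
\|f(x)-\phi^\tau(x)\|\le\varepsilon\qquad\text{for all }x\in\Omega.
\]
\end{theorem}

The proof has three steps.

\textbf{Step 1. Translate a half-space with two layers.} A network of depth two adds $ha$ to the points on one side of a thin slab and fixes the points on the other side. Inside the slab it adds some fraction of $ha$.

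\textbf{Step 2. Build an Euler step by counting half-spaces.} Up to an error $\delta$, the number $e^{w\cdot x}$ is $\delta$ times the number of half-spaces in a parallel family that contain $x$. Translating each of them by $h\delta a$ therefore moves $x$ by about $ha\,e^{w\cdot x}$. Sums of the fields $a\,e^{w\cdot x}$ are dense.

\textbf{Step 3. Compose the steps.} The flow map is exactly a composition of $\tau/h$ maps of the form \eqref{eq:euler}. An error $\eta h$ in each of them gives a total error $O(\eta)$.

\section{Proof of the results}\label{sec:proof}

\subsection{Two identities for the leaky-ReLU}

Checking the two signs of $s$ gives
\begin{equation}\label{eq:inverse}
\sigma^{-1}(s)=-\alpha^{-1}\sigma(-s),
\end{equation}
so $\sigma^{-1}$, acting coordinatewise, is a network of depth one in $\Net$. Integrating $\sigma'$ from $y$ to $y+c$ gives, for all $y,c\in\R$,
\begin{equation}\label{eq:increment}
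\sigma(y+c)-\alpha c=\sigma(y)+(1-\alpha)\,c\,\vartheta(y,c),
\end{equation}
where $\vartheta(y,c)\in[0,1]$ is the length of $\{r\in[0,1]:y+rc>0\}$. In particular, $\vartheta=1$ if $y>|c|$ and $\vartheta=0$ if $y<-|c|$.

\subsection{Translate a half-space with two layers}

\begin{lemma}\label{lem:block}
Let $a,w\in\R^d$ with $w\cdot a\ne0$, and let $b\in\R$ and $\rho>0$. For every sufficiently small $h>0$ there is a network $B\in\Net$ of depth two such that, for all $x\in\R^d$,
\[
B(x)=x+h\,\theta(x)\,a,\qquad 0\le\theta(x)\le1,\qquad
\theta(x)=\begin{cases}1&\text{if }w\cdot x\ge b+\rho,\\ 0&\text{if }w\cdot x\le b-\rho.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $p_2,\dots,p_d$ be a basis of $a^\perp$ (empty if $d=1$) and put
\[
P(x)=(w\cdot x-b,\ p_2\cdot x,\ \dots,\ p_d\cdot x).
\]
This affine map is invertible because $w\notin a^\perp$, and $P(x+sa)=P(x)+s(w\cdot a)e_1$ for $s\in\R$. Set $c=h(w\cdot a)/(1-\alpha)$ and
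\begin{equation}\label{eq:block}
G(z)=\sigma\big(\sigma^{-1}(z)+ce_1\big)-\alpha ce_1,\qquad B=P^{-1}\circ G\circ P.
\end{equation}
By \eqref{eq:inverse}, $B$ belongs to $\Net$ and has depth two. The map $G$ does not change $z_2,\dots,z_d$. By \eqref{eq:increment}, it adds $h(w\cdot a)\,\vartheta(\sigma^{-1}(z_1),c)$ to $z_1$. Hence
\[
B(x)=x+h\,\theta(x)\,a,\qquad \theta(x)=\vartheta\big(\sigma^{-1}(w\cdot x-b),c\big).
\]
This $\theta$ takes the stated values once $h$ is so small that $|c|<\rho\min(1,1/\alpha)$.
\end{proof}

\subsection{Build an Euler step by counting half-spaces}

\begin{lemma}\label{lem:euler}
Let $K\subset\R^d$ be compact, $u:K\to\R^d$ continuous and $\eta>0$. For every sufficiently small $h>0$ there is a network $F\in\Net$ with
\[
\|F(x)-x-h\,u(x)\|\le\eta h\qquad\text{for all }x\in K.
\]
\end{lemma}

\begin{proof}
The functions $e^{w\cdot x}$, $w\in\R^d$, span an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem it is dense in $C(K)$, so there are $a_i,w_i\in\R^d$ with
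\begin{equation}\label{eq:sw}
\max_{x\in K}\Big\|u(x)-\sum_{i=1}^N a_i\,e^{w_i\cdot x}\Big\|<\frac\eta2 .
\end{equation}
After a small perturbation of the pairs $(a_i,w_i)$, we also have $w_i\cdot a_i\ne0$ for all $i$. Put $\delta=\eta/(2\sum_i\|a_i\|)$, and choose an integer $m$ with $e^{w_i\cdot x}\le m\delta$ for all $i$ and all $x\in K$.

For $1\le i\le N$ and $1\le j\le m$, let $B_{ij}$ be the block of Lemma~\ref{lem:block} with
\[
a=\delta a_i,\qquad w=w_i,\qquad b=b_j:=\ln\big((j-\tfrac12)\delta\big),\qquad \rho=\frac1{4m}.
\]
None of these parameters depends on $h$. Let $F$ be the composition of the $Nm$ blocks, in any order. Given $x\in K$, let $x_{ij}$ be the point that enters $B_{ij}$ when $F(x)$ is computed, and let $\theta_{ij}\in[0,1]$ be the value of that block's $\theta$ at $x_{ij}$. Adding the displacements gives
\begin{equation}\label{eq:sum}
F(x)=x+h\sum_{i=1}^N a_i\Big(\delta\sum_{j=1}^m\theta_{ij}\Big).
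\end{equation}
Their lengths total at most $hm\delta\sum_i\|a_i\|$. So for all small $h$, independently of $x$, we have $|w_i\cdot x_{ij}-w_i\cdot x|\le\rho$ for all $i,j$.

Fix $i$ and choose $q\in\{1,\dots,m\}$ with $e^{w_i\cdot x}\in[(q-1)\delta,q\delta]$. The logarithm has slope at least $1/(m\delta)$ on $(0,m\delta]$, so it turns a gap of at least $\delta/2$ into a gap of at least $2\rho$. Therefore
\begin{align*}
j<q&\quad\Longrightarrow\quad w_i\cdot x\ge b_j+2\rho\quad\Longrightarrow\quad\theta_{ij}=1,\\
j>q&\quad\Longrightarrow\quad w_i\cdot x\le b_j-2\rho\quad\Longrightarrow\quad\theta_{ij}=0.
\end{align*}
Whatever the value of $\theta_{iq}$, the number $\delta\sum_j\theta_{ij}$ thus lies in $[(q-1)\delta,q\delta]$, and so is within $\delta$ of $e^{w_i\cdot x}$. By \eqref{eq:sw} and \eqref{eq:sum},
\[
\|F(x)-x-h\,u(x)\|\le h\delta\sum_i\|a_i\|+\frac{\eta h}2=\eta h.\qedhere
\]
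\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Put
\[
C=\Lambda e^{\Lambda\tau},\qquad \eta=\frac{\varepsilon}{2\tau e^{C\tau}},\qquad
K=\{x:\operatorname{dist}(x,\Omega)\le M\tau+\varepsilon\}.
\]
By the Arzel\`a--Ascoli theorem, the maps $K\to\R^d$ that are bounded by $M$ and $C$-Lipschitz form a compact set in the uniform norm. Take a finite $\eta$-net of this set. Choose $n$ so large that Lemma~\ref{lem:euler} applies with $h=\tau/n$ to every member of the net.

For $1\le k\le n$, write $\phi^{(k-1)h,kh}(x)=x+h\,u_k(x)$. By \eqref{eq:flow}, $u_k$ is an average over $r$ of the maps $x\mapsto v(\phi^{(k-1)h,r}(x),r)$, so it is bounded by $M$ and $C$-Lipschitz. On $K$ it is therefore within $\eta$ of a member of the net, and Lemma~\ref{lem:euler} gives $F_k\in\Net$ with
\begin{equation}\label{eq:local}
\|F_k(y)-y-h\,u_k(y)\|\le2\eta h\qquad\text{for all }y\in K.
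\end{equation}

For $x\in\Omega$, let $x_k=\phi^{kh}(x)$ and $y_k=F_k\circ\cdots\circ F_1(x)$, with $x_0=y_0=x$. We claim that
\begin{equation}\label{eq:global}
\|y_k-x_k\|\le2\eta kh\,(1+Ch)^k\le\varepsilon,\qquad 0\le k\le n.
\end{equation}
The second inequality follows from the choice of $\eta$, and the first is trivial for $k=0$. If the claim holds for $k-1$, then $y_{k-1}\in K$, because $\|x_{k-1}-x\|\le M\tau$. Since $x_k=x_{k-1}+h\,u_k(x_{k-1})$, estimate \eqref{eq:local} gives
\[
\|y_k-x_k\|\le(1+Ch)\,\|y_{k-1}-x_{k-1}\|+2\eta h,
\]
and the claim follows for $k$. The case $k=n$ proves the theorem with $f=F_n\circ\cdots\circ F_1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

First, the two further features noted in \cite{DLJC} are retained. The network $f$ is a homeomorphism, and by \eqref{eq:global} its initial segments $F_k\circ\cdots\circ F_1$ follow the trajectory at every grid time.

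Next, we compare the two proofs part by part. The numbers in the left column are those of \cite{DLJC}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.47\textwidth}p{0.44\textwidth}}
\hline
Proof in \cite{DLJC} & Present proof\\
\hline
Approximation of monotone functions at width one, through piecewise linear functions with slopes proportional to powers of $\alpha$ (Lemmas 1--3) & Not used\\
An auxiliary neural ODE and a comparison of two flows (Lemmas 4 and 5) & Stone--Weierstrass for the members of a finite net; no second ODE\\
Convergence of a splitting scheme by Taylor expansion (Lemma 6) & The exact sum \eqref{eq:sum} and a count; the error recursion is kept\\
A seven-map factorization of a split step, with a separate degenerate case (Theorem 2) & The exact formula \eqref{eq:block}\\
Approximation of compositions on nested compact sets (Lemma 7) & Not used\\
\hline
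\end{tabular}
\end{center}

One might hope to shorten the earlier route instead by using the exact factorization of a ReLU-type split step in \cite{DC}. With a fixed slope this is impossible, as the following observation shows. It plays no part in the proof above.

\begin{proposition}
Let $w\cdot a\ne0$. For all sufficiently small $h>0$, no network of width $d$ agrees with $x\mapsto x+ha\max(w\cdot x,0)$ on a neighborhood of the origin.
\end{proposition}

\begin{proof}
Let $\kappa$ be the product of the determinants of the weight matrices of a network. At each point, the network agrees with one of finitely many affine maps, one for each pattern of signs of the neurons. Each of these maps has determinant $\kappa\alpha^j$ for some integer $j$. If the network is affine on a nonempty open set, it agrees with one of them on a set of positive measure, and hence on that whole open set. The map in the statement has two affine pieces, with determinants $1$ and $1+h\,w\cdot a$. Agreement would thus make $1+h\,w\cdot a$ an integer power of $\alpha$, which is false for small $h>0$.
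\end{proof}

The block \eqref{eq:block} respects this constraint. Its Jacobian determinant is $\alpha^{\pm1}$ on a slab of width $O(h)$ and $1$ elsewhere. It approaches the identity because the slab shrinks, so no other slope has to be simulated.

Finally, like the theorem in \cite{DLJC}, our result is qualitative. The step in Lemma~\ref{lem:euler} has depth $2Nm$ and explicit weights once \eqref{eq:sw} is given, but the Stone--Weierstrass theorem gives no bound on $N$ or on the coefficients.

\section{Conclusion}\label{sec:conclusion}

Two leaky-ReLU layers of width $d$ form an exact residual block that translates a half-space. A count of half-spaces turns these blocks into an Euler step for any continuous field, and the usual error recursion turns Euler steps into flow maps. This proves the theorem of Duan, Li, Ji and Cai in every dimension and for every fixed positive slope $\alpha\ne1$.

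\end{document}
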